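# Cycles and convergence bounds for adaptive proximal gradient algorithms with non-summable stepsize growth

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how large the explicit stepsizes of the proximal gradient method can be made for *convex* composite problems with a *locally Lipschitz* gradient. The analysis of the algorithm NPG1 of Hoai and Thai, like that of the adaptive gradient descent of Malitsky and Mishchenko, combines a growth condition with the bound $t_kL_k\le c$, where $L_k$ is a secant estimate of the curvature and $c=1/\sqrt2=0.7071\ldots$ We show that this constant is not optimal, but cannot be raised by 1.4%. The largest stepsize satisfying both conditions converges for $c\le0.71$. For every $c\in[0.717,1)$ it has a *periodic orbit* on a strongly convex function with a globally Lipschitz gradient. For NPG1 itself, with safeguard parameter $\theta=1$, we determine the largest admissible constant growth rate within a factor of two over its whole parameter range. The two bounds meet at stepsize doubling as the parameters tend to zero. The dimension of the counterexamples depends on the parameters.

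**Keywords** proximal gradient method · adaptive stepsize · locally Lipschitz gradient · periodic orbit · convex interpolation

**Mathematics Subject Classification (2020)** 90C25 · 65K05

## 1 Introduction

### 1.1 Problem description and motivation

We consider

$$\min_{x\in\mathbb R^n}F(x)=f(x)+g(x)\tag{P}$$

under the following hypotheses.

**Assumption 1** *(A1) $f$ and $g$ are proper, closed and convex.*

*(A2) $f$ is differentiable on $\operatorname{int}\operatorname{dom}f\supset\operatorname{dom}g$, and $\nabla f$ is Lipschitz on bounded subsets of $\operatorname{dom}g$.*

*(A3) The solution set $X^*$ is nonempty. The optimal value is denoted by $F_*$.*

Given $x^0\in\operatorname{dom}g$ and $t_0>0$, the proximal gradient method generates

$$x^{k+1}=\operatorname{Prox}_{t_kg}\big(x^k-t_k\nabla f(x^k)\big).\tag{1.1}$$

We omit stopping tests and assume $x^{k+1}\ne x^k$, since otherwise $x^k\in X^*$. Put $\varphi=(1+\sqrt5)/2$ and, for $k\ge1$,

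$$\rho_k=\frac{t_k}{t_{k-1}},\qquad L_k=\frac{\|\nabla f(x^k)-\nabla f(x^{k-1})\|}{\|x^k-x^{k-1}\|}.$$

Extending [4], Hoai and Thai [3] take $0<c_1<c_0$, $\theta>0$, $\gamma_k\ge0$, $\rho_0=1$ and

$$t_k=\begin{cases}c_1/L_k&\text{if }t_{k-1}L_k>c_0,\\ \min\{1+\gamma_{k-1},\sqrt{1+\rho_{k-1}}\}\,t_{k-1}&\text{if }t_{k-1}L_k\le c_0\text{ and }\rho_{k-1}<\theta,\\ (1+\gamma_{k-1})\,t_{k-1}&\text{otherwise.}\end{cases}\tag{NPG}$$

Their algorithm NPG1 has $c_0<1/\sqrt2$. Their algorithm NPG2, intended for globally Lipschitz gradients, has $c_0<1$ and $\theta=1$. Most results of [3] require $\sum\gamma_k<\infty$, which bounds the total growth of the stepsize in advance. For NPG1, however, [3, Theorem 3.1] replaces summability by the cap

$$\gamma_k\le\min\Big\{\frac1{\sqrt2c_0}-1,\ \sqrt{1+\theta}-1\Big\}.\tag{1.2}$$

For the pair $(c_0,c_1)=(0.7,0.69)$ used in their experiments, this permits a growth of about 1% per iteration. The purpose of (1.2) is to secure

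$$\rho_k^2\le1+\rho_{k-1},\qquad t_kL_k\le c\tag{1.3}$$

with $c=1/\sqrt2$. These two inequalities drive the boundedness proof in [3, Lemma 3.3]. The largest stepsize that satisfies them is

$$t_k=\min\big\{\sqrt{1+\rho_{k-1}}\;t_{k-1},\ c/L_k\big\},\qquad \rho_0\in[0,1].\tag{AdGD}$$

Our question is how far the cap (1.2) and the constant in (1.3) can be raised.

**Related works:** Malitsky and Mishchenko introduced (AdGD) for $g=0$ with $c=1/2$ [8], and later reached $c=1/\sqrt2$ [9, Algorithm 1]. The composite case falls within the framework of Latafat, Themelis and Patrinos [7].

Larger values of $t_kL_k$ have been obtained by changing the rule. In [9, (14)] any $c<1$ is allowed, provided that $1+\rho_{k-1}$ is replaced by $2(1-c^2)+\rho_{k-1}$. The rules in [7] and [9, Algorithm 2] use other curvature tests. Kagawa and Yamashita [5] add summable errors to the bound with $c=1/\sqrt2$, and Tupitsa [11] uses objective values.

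On the negative side, [9, Theorem 1] shows divergence when the growth condition is removed altogether. We know of no earlier counterexample that retains it. Cycles are known for the Barzilai–Borwein method [1]. The idea of producing cycles by convex interpolation [10] is developed in [2] for methods with fixed coefficients.

### 1.2 Contributions

We call a rule *convergent* if its iterates converge to a point of $X^*$ for every problem satisfying Assumption 1, in every dimension and from every $x^0,t_0$.

We say that a rule *has a cycle* if its iterates are periodic and nonconstant for some $n,x^0,t_0$, with $g=0$ and a strongly convex $f\in C^\infty(\mathbb R^n)$ whose gradient is globally Lipschitz.

Set

$$\gamma_-=\sqrt{\frac{4-3c_1^2}{1+c_0^2}}-1,\qquad \gamma_+=\sqrt{\frac{1-c_1^2}{1+c_0^2}}.$$

Our results are the following.

1. (AdGD) is convergent for $0<c\le0.71$ and has a cycle for every $c\in[0.717,1)$ (Theorems 4.1 and 5.1). Its critical constant is therefore $0.71\ldots$, and is not $1/\sqrt2$.

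2. NPG1 with $\theta=1$ is convergent if $\sup_k\gamma_k<\gamma_-$, and has a cycle if $\gamma_k\equiv\gamma>\gamma_+$ (Theorems 3.1 and 5.1). Throughout the range $0<c_1<c_0<1/\sqrt2$ we have $\gamma_+<2\gamma_-$, and both bounds tend to $1$ as $c_0\to0$.

3. If $c_1^2\ge1/\varphi$, then NPG2 has a cycle for *every* constant $\gamma_k\equiv\gamma>0$ (Theorem 5.1). This covers the pair $(0.99,0.98)$ used in [3]. For such parameters, no positive cap can replace summability.

### 1.3 Structure of the paper

Section 2 collects the basic inequalities. Sections 3 and 4 prove the convergence results. Section 5 constructs the cycles, and Section 6 states what remains open.

## 2 Preliminaries

Fix $x^*\in X^*$. For $k\ge0$ write

$$d^k=x^k-x^{k+1},\qquad s_k=\|d^k\|^2,\qquad R_k=\|x^k-x^*\|^2,$$

$$P_k=t_k\big(F(x^k)-F_*\big),\qquad Y_k=t_k\langle\nabla f(x^{k+1})-\nabla f(x^k),x^{k+1}-x^k\rangle\ge0.$$

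For $k\ge1$ write

$$q^k=t_k\big(\nabla f(x^k)-\nabla f(x^{k-1})\big),\quad w^k=\rho_kd^{k-1}+q^k,\quad \sigma_k=\|w^k\|^2-\|w^k-d^k\|^2.$$

Relations (2.1)–(2.3) below are standard in [3,7,9]. The additional ingredient is (2.4), which expresses the cyclic monotonicity of $\nabla f$ at three consecutive iterates.

**Lemma 2.1** *Under Assumption 1, for arbitrary positive stepsizes and $k\ge1$, we have $w^k/t_k\in\partial F(x^k)$ and*

$$R_{k+1}+2P_k\le R_k+\sigma_k,\qquad s_k\le\sigma_k,\tag{2.1}$$

$$\|w^k\|^2=\rho_k^2(s_{k-1}-2Y_{k-1})+\|q^k\|^2,\tag{2.2}$$

$$P_k\le\rho_k(P_{k-1}-s_{k-1}+Y_{k-1}),\tag{2.3}$$

$$Y_k\ge\|q^k\|^2-\|q^k\|\,\|w^k-d^k\|-\rho_k(1+\rho_k)Y_{k-1}.\tag{2.4}$$

*Proof* By (1.1), $d^k=t_k(\nabla f(x^k)+\xi^{k+1})$ with $\xi^{k+1}\in\partial g(x^{k+1})$. Hence $w^k=t_k(\nabla f(x^k)+\xi^k)$.

The subgradient inequalities for $f$ at $x^k$, and for $g$ at $x^{k+1}$ and $x^k$, give
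$$\langle d^k,x^{k+1}-x^*\rangle\ge P_k-\langle w^k,d^k\rangle.$$
Since $R_k=R_{k+1}+2\langle d^k,x^{k+1}-x^*\rangle+s_k$ and $\sigma_k=2\langle w^k,d^k\rangle-s_k$, the first part of (2.1) follows. Monotonicity of $\partial g$ gives $\langle w^k-d^k,d^k\rangle\ge0$, which is the second part.

The identity $\langle q^k,d^{k-1}\rangle=-\rho_kY_{k-1}$ yields (2.2). Together with $t_k(F(x^{k-1})-F(x^k))\ge\langle w^k,d^{k-1}\rangle$, it also yields (2.3).

Let $D_f(z,x)=f(z)-f(x)-\langle\nabla f(x),z-x\rangle$. Convexity gives $0\le D_f(z,x)\le\langle\nabla f(z)-\nabla f(x),z-x\rangle$. Thus
$$\begin{aligned}0\le t_kD_f(x^{k+1},x^{k-1})&=t_kD_f(x^{k+1},x^k)+t_kD_f(x^k,x^{k-1})-\langle q^k,d^k\rangle\\&\le Y_k+\rho_kY_{k-1}-\langle q^k,d^k\rangle.\end{aligned}$$
Substituting $\langle q^k,d^k\rangle=\|q^k\|^2-\rho_k^2Y_{k-1}-\langle q^k,w^k-d^k\rangle$ proves (2.4). ∎

The next lemma is the usual Opial-type argument; compare [8, Lemma 2].

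**Lemma 2.2** *Let Assumption 1 hold and let the stepsizes follow (NPG) or (AdGD). Suppose that there are $a_k\ge0$ such that $\|x^{k+1}-x^*\|^2+a_k$ is nonincreasing for every $x^*\in X^*$. Then $t_{\min}=\inf_kt_k>0$. If also $P_k\to0$ or $s_k\to0$, then $\{x^k\}$ converges to a point of $X^*$.*

*Proof* The iterates are bounded, so $L_k\le L$ for some $L$. Both rules satisfy $t_k\ge\min\{t_{k-1},c'/L\}$, with $c'=c_1$ or $c'=c$. Hence $t_{\min}>0$.

If $P_k\to0$, then $F(x^k)\to F_*$. The same holds if $s_k\to0$, because the subgradient $w^k/t_k$ has norm at most $(L+1/t_{\min})\sqrt{s_{k-1}}$. So all cluster points lie in $X^*$.

For two cluster points $\bar x,\hat x$, subtracting the two monotone sequences shows that $\langle x^k,\bar x-\hat x\rangle$ converges. Therefore $\bar x=\hat x$. ∎

To finitely many triples $(x^k,p^k,f_k)$ we associate the affine functions
$$\ell_k(x)=f_k+\langle p^k,x-x^k\rangle,$$
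called their *pieces*. The triples are *strictly convex* if $\ell_i(x^k)<f_k$ whenever $i\ne k$. The following is a standard form of convex interpolation; compare [10].

**Lemma 2.3** *For strictly convex triples there is a strongly convex $f\in C^\infty(\mathbb R^n)$, with globally Lipschitz gradient, such that $\nabla f(x^k)=p^k$ for all $k$.*

*Proof* For small $\varepsilon>0$, the function $\max_i\{\ell_i(x)+\frac\varepsilon2\|x-x^i\|^2\}$ equals its $k$-th term near $x^k$. It is the sum of $\frac\varepsilon2\|x\|^2$ and a Lipschitz convex function. Convolve it with an even smooth probability density of sufficiently small support. The result is strongly convex, has a bounded Hessian, and has the prescribed gradients. ∎

We also use the Poincaré–Miranda theorem [6]. Let $\Phi_1,\Phi_2$ be continuous on a closed rectangle. If $\Phi_1$ is negative on the left side and positive on the right side, and $\Phi_2$ is negative on the bottom and positive on the top, then they have a common zero.

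## 3 NPG1 with a larger cap on the growth sequence

In this section Assumption 1 holds, $0<c_1<c_0<1/\sqrt2$, $\theta\ge1$ and $0\le\gamma_k\le\gamma<\gamma_-$. In particular, $\rho_k\le1+\gamma<2$.

Put $A=1/(1-c_1^2)$ and $C=1+c_0^2$. The inequalities

$$A\le b,\qquad AC-b\le A-1,\qquad AC(1+\gamma)^2-2b\le A-1\tag{3.1}$$

are strict at $b=2$, so we may fix $b<2$ satisfying them. Define

$$B_0=b,\qquad B_k=\min\Big\{2A\rho_k,\ \frac{b+B_{k-1}}{\rho_k}\Big\}.$$

**Lemma 3.1** *For all $k\ge1$, $B_k\ge\min\{b,2A\rho_k\}$ and*

$$A(\rho_k^2+t_k^2L_k^2)-\rho_kB_k\le A-1.\tag{3.2}$$

*Proof* The lower bound holds for $k=0$. Assume it for $k-1$. If $B_{k-1}<b$, then $\rho_{k-1}<1\le\theta$, and hence

$$B_{k-1}\ge2A\rho_{k-1},\qquad\rho_k^2\le1+\rho_{k-1}.\tag{3.3}$$

In this case $b\rho_k\le b+b\rho_{k-1}\le b+B_{k-1}$. If $B_{k-1}\ge b$, the same conclusion follows from $\rho_k<2$. This proves the lower bound for $k$.

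In the first case of (NPG), $t_kL_k=c_1$ and $\rho_k<1$. Then $B_k\ge A\rho_k$, and the left side of (3.2) is at most $Ac_1^2=A-1$.

In the other two cases $t_kL_k\le c_0\rho_k$, so the left side is at most $AC\rho_k^2-\rho_kB_k$. This is negative if $B_k=2A\rho_k$. Otherwise $\rho_kB_k=b+B_{k-1}$. The expression is then at most $AC(1+\gamma)^2-2b$ when $B_{k-1}\ge b$. By (3.3), it is at most $AC-b$ when $B_{k-1}<b$. Now apply (3.1). ∎

**Theorem 3.1** *Let Assumption 1 hold, $0<c_1<c_0<1/\sqrt2$, $\theta\ge1$ and $\sup_k\gamma_k<\gamma_-$. Then the iterates of (NPG) converge to a solution of (P), and*
$$\sum_{k\ge0}\big(F(x^k)-F_*\big)<\infty.$$

*Proof* Let $E_k=R_{k+1}+(A-1)s_k+(2+B_k)P_k$. By (2.1)–(2.3),

$$\begin{aligned}E_k&\le R_k+A\|w^k\|^2+B_kP_k\\&\le R_k+\big[A(\rho_k^2+t_k^2L_k^2)-\rho_kB_k\big]s_{k-1}+\rho_kB_kP_{k-1}-\rho_k(2A\rho_k-B_k)Y_{k-1}.\end{aligned}$$

Lemma 3.1 and the definition of $B_k$ give $E_k\le E_{k-1}-(2-b)P_{k-1}$. Thus $\sum P_k<\infty$, and Lemma 2.2 completes the proof. ∎

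**Remark 3.1** For $\theta=1$, the cap (1.2) implies $(1+c_0^2)(1+\gamma_k)^2\le5/2<4-3c_1^2$. Theorem 3.1 therefore enlarges this cap for every admissible pair $(c_0,c_1)$.

## 4 Convergence beyond the constant $1/\sqrt2$

The usual energy estimate is tight at a step of maximal growth when $Y_{k-1}=0$, $w^k=d^k$ and $t_kL_k=c$. By (2.4), such a step forces $Y_k>0$, so it cannot occur twice in a row. We record this in a correction term. With $[a]^+=\max\{a,0\}$, let

$$T_k=\big[(1+\rho_k)(0.06\,s_k-2Y_k)-0.02\,s_k\big]^+,$$

$$\mathcal E_k=R_{k+1}+1.06\,s_k+2(1+\rho_k)P_k+T_k.$$

**Lemma 4.1** *Let Assumption 1 hold, let $\rho_0\in[0,1]$, and let (1.3) hold with $c=0.71$ for all $k\ge1$. Then*

$$\mathcal E_k\le\mathcal E_{k-1}-2(1+\rho_{k-1}-\rho_k^2)P_{k-1}-0.001\,s_{k-1}.\tag{4.1}$$

*Proof* Write $\rho=\rho_k$. Induction in (1.3) gives $\rho\le\varphi$. By (2.1) and (2.3),
$$\mathcal E_k\le R_k+2\rho^2P_{k-1}+Q,\qquad Q=2.06\,\sigma_k+T_k-2\rho^2(s_{k-1}-Y_{k-1}).$$
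It suffices to prove $Q\le1.059\,s_{k-1}+T_{k-1}$.

By homogeneity, take $s_{k-1}=1$. Put $y=Y_{k-1}$, $\lambda=\|q^k\|$ and $e=\|w^k-d^k\|$. Then $\lambda^2\le0.5041$, and (2.2) reads
$$\sigma_k=\rho^2(1-2y)+\lambda^2-e^2.$$

*Case $T_k=0$.* Since $2.06\cdot0.5041<1.039$,
$$Q\le1.039+\rho^2(0.06-2y)\le1.039+\big[(1+\rho_{k-1})(0.06-2y)\big]^+\le1.059+T_{k-1}.$$

*Case $T_k>0$.* Put $b=0.1+0.06\rho$ and $\nu=\rho/(1+\rho)$. We have
$$T_k=(0.04+0.06\rho)s_k-2(1+\rho)Y_k,\qquad (2+b)\nu\le2(1+\rho).$$
Using $s_k\le\sigma_k$, $Y_k\ge0$ and then (2.4), we obtain

$$\begin{aligned}Q&\le(2+b)(\sigma_k-\nu Y_k)-2\rho^2(1-y)\\&\le b\rho^2(1-y)+(2+b)\big[(1-\nu)\lambda^2+\nu\lambda e-e^2\big]\\&\le b\rho^2+0.5041\,(2+b)(1-\nu/2)^2=:\Phi(\rho).\end{aligned}$$

With $z=1+\rho$,
$$(2+b)(1-\nu/2)^2=\tfrac14(2.04+0.06z)(1+1/z)^2.$$
This is a positive combination of $z$, $1$, $1/z$ and $1/z^2$. Hence $\Phi$ is convex on $[0,\varphi]$. Since $\Phi(0)=1.05861$ and $\Phi(\varphi)<1.045$, we get $Q\le1.059$. ∎

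**Theorem 4.1** *Under the hypotheses of Lemma 4.1, the iterates are bounded and*

$$\min_{0\le k\le K}\big(F(x^k)-F_*\big)\le\frac{\mathcal E_0}{2\sum_{k=0}^Kt_k}.\tag{4.2}$$

*Moreover, (AdGD) is convergent for every $0<c\le0.71$, and for this rule the bound (4.2) is $O(1/K)$.*

*Proof* By (4.1), $\mathcal E_k$ is nonincreasing and $\sum s_k<\infty$. In particular, the iterates are bounded. Summation gives
$$2(1+\rho_K)P_K+2\sum_{k=1}^K(1+\rho_{k-1}-\rho_k^2)P_{k-1}\le\mathcal E_0.$$
The left side is a combination of the gaps $F(x^k)-F_*$ with nonnegative weights. Since $t_{k-1}\rho_k^2=t_k\rho_k$, these weights add up to $2t_0\rho_0+2\sum_{k=0}^Kt_k$. This proves (4.2). The last assertion follows from Lemma 2.2. ∎

## 5 Cycles on strongly convex functions with globally Lipschitz gradient

From now on $g=0$ and $0<c_1\le c_0<1$. Writing $p^k$ for the gradient at $x^k$, we have
$$M_k:=t_{k-1}L_k=\frac{\|p^k-p^{k-1}\|}{\|p^{k-1}\|}.$$
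We treat together two rules of the form

$$\rho_k=\begin{cases}\psi(\rho_{k-1})&\text{if }M_k\le\tau(\rho_{k-1}),\\ c_1/M_k&\text{otherwise.}\end{cases}\tag{5.1}$$

- For (AdGD), $c_0=c_1=c$, $\psi(\rho)=\sqrt{1+\rho}$ and $\tau=c/\psi$. Put $\bar\rho=\varphi$ and $\bar\tau=c/\varphi$.
- For (NPG) with $\theta=1$ and $\gamma_k\equiv\gamma>0$, we have $\tau\equiv c_0$. Here $\psi(\rho)=\min\{1+\gamma,\sqrt{1+\rho}\}$ for $\rho<1$, and $\psi(\rho)=1+\gamma$ otherwise. Put $\bar\rho=1+\gamma$ and $\bar\tau=c_0$.

Let $\psi^i$ denote the $i$-th iterate of $\psi$. Both rules have the following properties.

**(R1)** $\psi\ge1$ and $\tau\le c_0$. As $\rho\downarrow0$, $\psi(\rho)\to1$ and $\tau(\rho)\to c_0$.

**(R2)** On $(0,1)$, the functions $\psi^i$, $i\ge0$, are continuous, satisfy $\tau\circ\psi^i\ge\bar\tau$, and converge uniformly to $\bar\rho>1$.

In particular, $M_k>c_0$ implies $t_k=c_1/L_k$, whatever the value of $\rho_{k-1}$.

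The construction alternates two phases. A long, almost linear descent builds up a large step. A succession of steep walls then deflects the iterates into new directions, and they end farther from the origin than before the descent. After finitely many repetitions, a last descent closes the orbit.

### 5.1 Arcs and ramps

**Definition 5.1** An *arc* is a finite family $(x^k,p^k,f_k,t_k)_{0\le k\le m}$ in a Euclidean space, with $t_k>0$ and $x^{k+1}=x^k-t_kp^k$, such that:

(a) the triples are strictly convex, $x^0=0$, $f_0=0$, and $f_k>0$ for $k\ge1$;

(b) (5.1) holds for $1\le k\le m$, and $M_1>c_0$ if $m\ge1$;

(c) every piece is negative at the *endpoint* $X=x^{m+1}$.

By (a) and (c), all pieces are negative on the segment $(0,X]$, and $p^m\ne0$. Arcs are preserved by linear isometric embeddings and by the scalings
$$(x,p,f,t)\mapsto(ax,\ bp,\ abf,\ at/b),\qquad a,b>0.$$

Fix an arc and a unit vector $v$. Choose $\zeta_0>0$ such that $\|\zeta v-p^m\|>c_0\|p^m\|$ for $0\le\zeta\le\zeta_0$. Let
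$$\alpha\in I:=\big(\max\{1/\bar\rho,\,1-\bar\tau\},\,1\big).$$
A *ramp* continues the arc by $N$ steps of rule (5.1), with gradients $\zeta\alpha^iv$ for $0\le i<N$, where $0<\zeta\le\zeta_0$.

Its first stepsize ratio is $\rho'=c_1\|p^m\|/\|\zeta v-p^m\|\in(0,1)$. Afterwards $M_k=1-\alpha<\bar\tau$, so the ratios are $\psi^i(\rho')$. The step lengths and their sum are therefore
$$h_i=\zeta\alpha^it_m\prod_{j=0}^i\psi^j(\rho'),\qquad S_N=\sum_{i<N}h_i.$$
Both $S_N/\zeta$ and $h_{N-1}/S_N$ are continuous in $(\zeta,\alpha)$ and extend continuously to $\zeta=0$. By (R2), $h_i/h_{i-1}\to\alpha\bar\rho>1$. Comparison with a geometric series gives

$$\frac{S_N}{\zeta}\to\infty,\qquad\frac{h_{N-1}}{S_N}\to1-\frac1{\alpha\bar\rho},\tag{5.2}$$

uniformly for $\zeta\in[0,\zeta_0]$ and $\alpha$ in a compact subset of $I$. Thus, for any $D>0$ and all large $N$, some $\zeta$ gives $S_N=D$.

**Lemma 5.1** *Let a ramp have total length $D$ and end at $U=X-Dv$. Write its points as $U+D_iv$, $0\le i<N$. Values can be assigned to them so that:*

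*(i) the triples of the ramp are strictly convex, and the value at $U+D_iv$ is at least $\zeta\alpha^ND_i$;*

*(ii) its pieces are negative wherever $\langle v,x-U\rangle\le0$;*

*(iii) its pieces tend to zero uniformly on bounded sets as $N\to\infty$, with $D$ fixed and $\alpha$ in a compact subset of $I$.*

*Proof* Put $D_N=0$. Let $\chi(0)=0$, and let $\chi'$ interpolate linearly the values $\chi'(D_i)=\zeta\alpha^i$, $0\le i\le N$. Then $\chi$ is increasing and strictly convex on $[0,D]$.

Assign the value $\chi(D_i)$ to $U+D_iv$. The pieces are tangents to $\chi$, evaluated at $\langle v,x-U\rangle$. This gives (i) and (ii). They are $O(\zeta)$ on bounded sets, and $\zeta\to0$ by (5.2). ∎

### 5.2 From an expanding skeleton to a cycle

The walls are described by a purely geometric object.

**Definition 5.2** Take points $x^0=0,x^1,\dots,x^{m+1}$ with steps $d^k=x^k-x^{k+1}$, a unit vector $v$, and an integer $J$ with $0\le2J<m$. Divide the indices into the *groups*
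$$\{0\},\quad\{1,2\},\dots,\{2J-1,2J\},\quad\{2J+1\},\dots,\{m\}.$$
Let $\hat k$ be the last index in the group of $k$. These data form a *skeleton* if:

**(S1)** $\langle d^k,x-x^{\hat k}\rangle\le0$ whenever $k\ge1$ and $x$ is a point of an earlier group or a nonnegative multiple of $v$;

**(S2)** $\langle d^k,x^{m+1}-x^{\hat k}\rangle<0$ and $\langle v,x^{k+1}\rangle<0$ for $0\le k\le m$;

**(S3)** $\|d^k\|<c_1\|d^{k-1}\|$ whenever $k\ge1$ is first in its group;

**(S4)** every group $\{k,k+1\}$ satisfies
$$\|d^{k+1}\|^2+(1-c_0^2)c_1^2\|d^{k-1}\|^2<2\langle d^{k+1},d^k\rangle<2\|d^k\|^2.$$

The angle $\vartheta$ between $d^0$ and $v$ is acute by (S2). The skeleton is *expanding* if

$$\tan\vartheta<\bar\tau,\qquad(\bar\rho-1)^2(1+\tan^2\vartheta)\,\frac{\|x^{m+1}\|^2}{\|d^0\|^2}>1.\tag{5.3}$$

**Lemma 5.2** *If an expanding skeleton exists, there are an arc with $t_0=1$ and endpoint $Z$, a unit vector $v$, and numbers $D>0$ and $\alpha\in I$ such that, with $\omega=(\bar\rho-1/\alpha)D$,*

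$$\|Z\|>D,\qquad\|p^0-\omega v\|<\bar\tau\omega,\qquad0<\langle p^0,v\rangle<\alpha\omega,\tag{5.4}$$

$$\langle v,x^k\rangle<0\quad(1\le k\le m+1),\qquad\ell_k(Dv)<0\quad(1\le k\le m).\tag{5.5}$$

*Proof* Take $D$ slightly larger than $\langle d^0,v\rangle/(\bar\rho-1)$, and then $\alpha$ close to $1$. By (5.3), the inequalities (5.4) hold with $p^0=d^0$ and $Z=x^{m+1}$.

*Step 1: strict inequalities.* Number the groups $j=0,1,\dots$ and add one coordinate. For $j\ge1$, set it to $\eta(-3)^j$ at the last point of group $j$. If that group is a pair, set it to $2\eta(-3)^j$ at its first point. Set it to zero for $x^0$, $x^{m+1}$ and $v$.

For $k$ in group $j\ge1$, the new coordinate of $d^k$ has sign $(-1)^j$. That of $x-x^{\hat k}$ in (S1) has the opposite sign. So (S1) becomes strict. For small $\eta>0$, conditions (S2)–(S4) and (5.4) persist.

Define $\lambda_0(x)=\langle d^0,x\rangle$ and, for $k\ge1$,
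$$\lambda_k(x)=\begin{cases}\delta+\langle d^k,x-x^k\rangle&\text{if }\hat k=k,\\ \langle d^k,x-x^{k+1}\rangle&\text{if }\hat k=k+1.\end{cases}$$
For small $\delta>0$, all $\lambda_k$ are negative at $x^{m+1}$. For $k\ge1$, $\lambda_k$ is positive at $x^k$, and negative at $Dv$ and at the points of earlier groups. In a pair, $\lambda_k(x^{k+1})=0$, and $\lambda_{k+1}(x^k)<\lambda_k(x^k)$ by (S4).

*Step 2: stepsizes and values.* Let $t_0=1$. Put $\rho_k=\varepsilon$ if $k\ge1$ is first in its group, and $\rho_k=\psi(\varepsilon)$ otherwise. Define $p^k=d^k/t_k$ and $f_k=\lambda_k(x^k)/t_k$, so that $\ell_k=\lambda_k/t_k$.

If $i$ belongs to an earlier group than $k$, then $\ell_k(x^i)<0\le f_i$. Also $t_k\ell_i(x^k)=O(\varepsilon)<t_kf_k$ for small $\varepsilon$. Within a pair, the two required inequalities follow from Step 1 and $t_{k+1}\ge t_k$. The triples are thus strictly convex.

*Step 3: enforcing the rule.* Go through the first indices $k\ge1$ of the groups in increasing order. Add to $d^k$ a vector in a new orthogonal direction, chosen so that
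$$\|d^k-\varepsilon d^{k-1}\|=c_1\|d^{k-1}\|.$$
For small $\varepsilon$ this is possible by (S3), since any earlier modification has only lengthened $d^{k-1}$. Keep $t_k$ and $f_k$, and recompute the points and gradients.

The modification leaves $\ell_k(Dv)$, $\langle v,x^k\rangle$ and $\ell_k(x^i)$ for $i\le k$ unchanged. It can only decrease $\ell_k(x^i)$ for $i>k$, and can only increase $\|x^{m+1}\|$. So conditions (a) and (c) of Definition 5.1 hold, as do (5.4) and (5.5).

At a first index, $M_k=c_1/\varepsilon>c_0$, and (5.1) gives $\rho_k=\varepsilon$. For a pair $\{k,k+1\}$, the steps $d^{k-1}$ and $d^{k+1}$ and the product $\langle d^{k+1},d^k\rangle$ were not modified. By (R1) and (S4),
$$\lim_{\varepsilon\downarrow0}M_{k+1}^2=1+\frac{\|d^{k+1}\|^2-2\langle d^{k+1},d^k\rangle}{c_1^2\|d^{k-1}\|^2}<c_0^2=\lim_{\varepsilon\downarrow0}\tau(\varepsilon)^2.$$
Hence (5.1) gives $\rho_{k+1}=\psi(\varepsilon)$ for small $\varepsilon$. This proves (b). ∎

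**Lemma 5.3** *If an expanding skeleton exists, there is $\bar\Lambda>1$ with the following property. For every $\Lambda\in(1,\bar\Lambda)$, any arc with endpoint $X$ can be continued, in a larger space, to an arc whose endpoint has norm $\Lambda\|X\|$.*

*Proof* Call the arc of Lemma 5.2 the *wall arc*, and use its notation and coordinates.

*Placing the two arcs.* Choose $\eta>0$ so small that $\|Z+\eta v\|>D+\eta$ and all wall pieces are negative at $-\eta v$. This is possible because $\ell_k(0)<0$ for $k\ge1$ and $\langle p^0,v\rangle>0$. Raise the value $f_0$ slightly above zero, preserving these signs, the signs at $Z$ and strict convexity, and so that

$$0<f_0<\big(\alpha\omega-\langle p^0,v\rangle\big)\,\omega/\bar\rho.\tag{5.6}$$

Let $e$ be a new orthogonal unit vector and put $O=-He-\eta v$. As $H\to\infty$,
$$\frac{\|Z-O\|^2}{\|Dv-O\|^2}=\frac{H^2+\|Z+\eta v\|^2}{H^2+(D+\eta)^2}$$
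decreases continuously to $1$. Let $x$ be a wall point, the endpoint $Z$, or a point of $[0,Dv]$. Since $\langle v,x\rangle\le D$, for large $H$ we have

$$0<\langle x-O,Dv-O\rangle\le\|Dv-O\|^2.\tag{5.7}$$

So for every $\Lambda>1$ close enough to $1$, some $H$ gives both (5.7) and $\|Z-O\|=\Lambda\|Dv-O\|$. This range of $\Lambda$ does not depend on the given arc.

Rescale the given arc, which we call *old*, and place it with its initial point at $O$ and its endpoint at $Dv$. Send its directions orthogonal to $X$ to new orthogonal directions. By (5.7), each point $x$ considered above projects into the segment $(O,Dv]$ of the old affine space. All old pieces are therefore negative at $x$.

*Joining them.* Append a ramp of $N$ steps from $Dv$ to $0$, with parameter $\alpha$. Let $T$ be its last stepsize multiplied by $\psi^N(\rho')$. By (R2) and (5.2), as $N\to\infty$,
$$T\to\infty,\qquad h_{N-1}\to\omega/\bar\rho,\qquad T\zeta\alpha^{N-1}\to\omega.$$
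Then append the wall arc, with gradients and values divided by $T$ and stepsizes multiplied by $T$. At its initial point, $M_k$ tends to $\|p^0-\omega v\|/\omega<\bar\tau$. So the rule selects the stepsize $T$ there. It selects the remaining wall stepsizes by Definition 5.1(b).

*Strict convexity.* All new values are positive, and the triples of each of the three parts are strictly convex. For large $N$, the comparisons between the parts are as follows.

- Old pieces are negative at all new points and at $Z$.
- New pieces are negative at $O$. At the other old points they tend to zero, while the old values are positive and fixed.
- Ramp pieces are negative at all wall points and at $Z$, by (5.5) and Lemma 5.1(ii).
- Wall pieces with $k\ge1$ are negative at $0$ and $Dv$, hence along the ramp.
- At a ramp point $D_iv$, the first wall piece equals $(f_0+D_i\langle p^0,v\rangle)/T$. This is less than $\zeta\alpha^ND_i$ by (5.6), because $T\zeta\alpha^N\to\alpha\omega$ and $D_i\ge h_{N-1}$. By Lemma 5.1(i), it is less than the value at that point.

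All pieces are negative at $Z$. Translating $O$ to the origin and undoing the scaling gives the required arc. ∎

**Lemma 5.4** *If an expanding skeleton exists, the rule (5.1) has a cycle.*

*Proof* Start with the arc that has $m=0$ and $t_0=\|p^0\|=1$. Its endpoint has norm $1$. Fix $\alpha_1<\alpha_*<\alpha_2$ in $I$, and define $D>1$ by
$$c_1D\Big(1-\frac1{\alpha_*\bar\rho}\Big)=1.$$
Finitely many applications of Lemma 5.3 give an arc whose endpoint satisfies $\|X\|=D$. Append a ramp with $v=X/D$. On $[0,\zeta_0]\times[\alpha_1,\alpha_2]$, consider
$$\Phi_1=S_N-D,\qquad\Phi_2=c_1D\,\frac{h_{N-1}}{S_N}-\|p^0-\zeta\alpha^{N-1}v\|.$$
For large $N$, $\Phi_1$ is negative at $\zeta=0$ and positive at $\zeta=\zeta_0$. By (5.2), $\Phi_2$ tends uniformly to $c_1D(1-1/(\alpha\bar\rho))-1$. This limit is negative at $\alpha_1$ and positive at $\alpha_2$. The Poincaré–Miranda theorem provides a common zero.

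For this choice the ramp ends at $x^0=0$, where the gradient is $p^0$. For large $N$, the test quantity there satisfies
$$M_k=\frac{\|p^0-\zeta\alpha^{N-1}v\|}{\zeta\alpha^{N-1}}>c_0.$$
The next stepsize is thus
$$\frac{c_1h_{N-1}}{\|p^0-\zeta\alpha^{N-1}v\|}=1=t_0.$$
Since $M_1>c_0$, the subsequent steps do not depend on the preceding stepsize ratio, and the sequence repeats.

The pieces of the arc are negative on $(0,X]$. The pieces of the ramp are negative at $0$ and tend to zero at the other points of the arc. For large $N$, all the triples are therefore strictly convex. Lemma 2.3 supplies the function $f$. ∎

### 5.3 Construction of the skeletons

**Example 5.1** Let $e_0',e_0,e_1,\dots$ be orthonormal, $0<u<c_1^2$ and $0\le\vartheta<\pi/2$. Take
$$J=0,\qquad d^k=u^{k/2}e_k,\qquad v=\cos\vartheta\,e_0+\sin\vartheta\,e_0'.$$
Condition (S1) holds with equality, (S2) and (S3) are immediate, and (S4) is void. As $m\to\infty$, the ratio $\|x^{m+1}\|^2/\|d^0\|^2$ tends to $1/(1-u)$.

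For $u>1/2$, a skeleton made of pairs gives a larger ratio.

**Lemma 5.5** *Let $1/2<u<\min\{c_1^2,1/\varphi\}$, $\kappa=\sqrt{1-u^2}$ and $\mu=\sqrt{u+u^2}$. Suppose that $\beta\in[3/4,1)$ and an acute angle $\vartheta$ satisfy*

$$\mu^2\beta<\kappa,\qquad\beta\big(\kappa+\mu\sqrt{1-\beta^2}\big)>1,\qquad\sin^2\vartheta\ge u(1-\beta^2).\tag{5.8}$$

*Then there are skeletons with angle $\vartheta$ for which $\|x^{m+1}\|^2/\|d^0\|^2$ is arbitrarily close to $(1-u)/(1-u-u^2)$.*

*Proof* Note that $\kappa,\mu<1$. Since $1/2<u<c_1^2\le c_0^2$, we have $(1-c_0^2)c_1^2<(1-u)u$. As $\beta\kappa<1$, (5.8) allows us to choose $r\in(0,\sqrt{1-\beta^2})$ such that $\Pi=\beta(\kappa+\mu r)$ satisfies

$$1+u+(1-c_0^2)c_1^2/u<2\Pi<2.\tag{5.9}$$

Also $\mu r<\beta$, because $\beta\ge3/4$.

With orthonormal vectors $e_j,e_j'$, define
$$y_j=\kappa\sum_{i<j}\mu^ie_i\quad(j\ge0),\qquad a_j=\mu^j\Big(-\beta e_j+re_{j+1}+\sqrt{1-\beta^2-r^2}\,e_j'\Big)\quad(j\ge1).$$
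Take $m=2J+1$, $x^{2j}=y_j$ and $x^{2j-1}=y_j+a_j$. The steps are
$$d^{2j-1}=a_j,\qquad d^{2j}=b_j:=-\kappa\mu^je_j-a_{j+1}.$$
They satisfy
$$\|b_j\|^2=(1+u)\mu^{2j},\qquad\|a_j\|^2=\mu^{2j}=u\|b_{j-1}\|^2,\qquad\langle a_j,b_j\rangle=\Pi\mu^{2j}.$$
So (S3) holds, and (S4) is (5.9).

Take a unit vector $v=\nu(-\kappa e_0+\mu\beta e_1)+\nu'e_0'$ with $\nu>0$. Then $\langle v,b_0\rangle=\nu(\kappa^2+\mu^2\beta^2)$. The squared cosine of the angle between $v$ and $b_0$ can thus be any positive number up to
$$\frac{\kappa^2+\mu^2\beta^2}{1+u}=1-u(1-\beta^2).$$
By (5.8), we can make this angle equal to $\vartheta$.

For $j\ge1$, both $a_j$ and $b_j$ are orthogonal to $y_0,\dots,y_j$. Both have nonpositive inner products with $v$ and with every $a_i$, $i<j$. This proves (S1) for the pairs. For $k=m$ the same computation applies, with the additional term $-\|a_{J+1}\|^2$.

For (S2), direct computation gives
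$$\langle a_j,y_{J+1}-y_j\rangle\le\kappa\mu^{2j}(\mu r-\beta)<0\qquad(1\le j\le J),$$
$$\langle b_j,y_{J+1}-y_j\rangle\le\kappa\mu^{2j}(\mu^2\beta-\kappa)<0\qquad(0\le j\le J).$$
For $k=m$, the inner product is $-\|a_{J+1}\|^2$. Every $x^k$ with $k\ge1$ has $e_0$-coordinate $\kappa$ and $e_1$-coordinate at most $\kappa\mu$. Hence $\langle v,x^k\rangle\le\nu\kappa(\mu^2\beta-\kappa)<0$.

Finally, as $J\to\infty$,
$$\frac{\|y_{J+1}\|^2}{\|b_0\|^2}\to\frac{\kappa^2}{(1+u)(1-\mu^2)}=\frac{1-u}{1-u-u^2}.\qquad∎$$

**Theorem 5.1** *Each of the following rules has a cycle.*

*(i) (AdGD) with $0.717\le c<1$.*

*(ii) (NPG) with $\theta=1$, $0<c_1<c_0<1$ and $\gamma_k\equiv\gamma>\gamma_+$.*

*(iii) (NPG) with $\theta=1$, $\varphi^{-1/2}\le c_1<c_0<1$ and $\gamma_k\equiv\gamma>0$.*

*Proof* By Lemma 5.4, it suffices to find a skeleton satisfying (5.3).

(i) Apply Lemma 5.5 with $u=0.514<0.717^2$, $\beta=0.9$ and $\tan\vartheta=\sqrt u/\varphi<\bar\tau$. Here $\kappa>0.85$, $0.88<\mu<0.89$ and $\sin^2\vartheta=u/(\varphi^2+u)>0.19u$. So (5.8) holds. Since $\bar\rho-1=1/\varphi$, the product in (5.3) can be made arbitrarily close to
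$$\frac{(\varphi^2+u)(1-u)}{\varphi^4(1-u-u^2)}>\frac{1.522}{1.521}>1.$$

(ii) In Example 5.1, let $u\uparrow c_1^2$, $\tan\vartheta\uparrow c_0$ and $m\to\infty$. The product in (5.3) tends to $\gamma^2(1+c_0^2)/(1-c_1^2)>1$.

(iii) Apply Lemma 5.5 with $\beta=3/4$, $\tan\vartheta=\sqrt u<c_0$ and $u\uparrow1/\varphi$. Then $\mu\to1$, $\kappa\to\varphi^{-1/2}>0.78$ and $\sin^2\vartheta=u/(1+u)>7u/16$. So (5.8) holds for $u$ near $1/\varphi$. Since $(1-u)/(1-u-u^2)\to\infty$, condition (5.3) can be met for any $\gamma>0$. ∎

Let $c^*$ be the supremum of the numbers $\bar c$ such that (AdGD) is convergent for all $c\in(0,\bar c]$. Let $\gamma^*(c_0,c_1)$ be the supremum of the numbers $\gamma$ such that (NPG) with $\theta=1$ is convergent for all sequences $0\le\gamma_k\le\gamma$.

**Corollary 5.1** *We have $0.71\le c^*\le0.717$. For $0<c_1<c_0<1/\sqrt2$,*
$$\gamma_-\le\gamma^*(c_0,c_1)\le\gamma_+<\min\{1,2\gamma_-\},$$
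*and $\gamma^*(c_0,c_1)\to1$ as $c_0\to0$.*

*Proof* In view of Theorems 3.1, 4.1 and 5.1, only $\gamma_+<2\gamma_-$ needs an argument. Since $\gamma_+>1/\sqrt3$,
$$(1+\gamma_-)^2=\frac1{1+c_0^2}+3\gamma_+^2>\frac23+3\gamma_+^2>\Big(1+\frac{\gamma_+}2\Big)^2.\qquad∎$$

Table 1: Bounds on the growth rate of NPG1 with $\theta=1$, rounded to three decimals.

| $(c_0,c_1)$ | Cap (1.2) from [3] | Convergence below $\gamma_-$ | Cycle above $\gamma_+$ |
|---|---|---|---|
| $(0.7,0.69)$ | 0.010 | 0.314 | 0.593 |
| $(0.5,0.49)$ | 0.414 | 0.620 | 0.780 |
| $(0.1,0.09)$ | 0.414 | 0.984 | 0.991 |

## 6 Conclusions

For convex composite problems, the constant $1/\sqrt2$ in (1.3) can be raised to $0.71$. It cannot be raised to $0.717$, even if $g=0$ and $f$ is strongly convex with a globally Lipschitz gradient. NPG1 with $\theta=1$ tolerates a larger growth rate than (1.2) permits, but no choice of $(c_0,c_1)$ makes it convergent with the constant growth factor $2$.

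Two questions remain open.

(i) We have not determined $c^*$ or $\gamma^*(c_0,c_1)$ exactly, nor whether they change when only $g=0$ is allowed.

(ii) We have not bounded the dimension or the condition number of the counterexamples, and we do not know whether the cycles can attract nearby orbits.
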